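# A Sharp Anisotropy Threshold in Matrix-valued Monge–Kantorovich Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the matrix-valued transportation cost of Ning, Georgiou and Tannenbaum comes to being the square of a metric. The marginals are compactly supported $n\times n$ measures on the line, with $n\ge2$. The answer depends on a bound $r$ on their anisotropy, which is the relative deviation of the eigenvalues of a density from their mean. For $r<1/\sqrt2$, the square root of the cost is equivalent to an explicit weakly continuous metric $D$, and the least distortion achievable with any metric is of order $(1-2r^2)^{-1/2}$. At $r=1/\sqrt2$ no relaxed triangle inequality holds, but the cost is $O(D^{4/3})$ as $D\to0$, and this exponent is optimal. For $r>1/\sqrt2$, two sequences can approach the same density at vanishing cost while the cost between them stays bounded away from zero. All three regimes are described by one estimate, which we match by examples up to constants that depend only on $n$.

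## I. Introduction

The transportation problem of Monge and Kantorovich provides a distance between probability measures that is computed by convex optimization and that metrizes weak convergence on bounded sets [1]. These properties have made it a useful tool for comparing and interpolating the power spectra of scalar time-series [2].

The power spectrum of a multivariable time-series is matrix-valued. Ning, Georgiou and Tannenbaum [3] introduced a convex transportation problem for such spectra, whose cost $\mathcal T$ accounts for both displacement and rotation. They noted that $\mathcal T^{1/2}$ violates the triangle inequality, and they obtained a metric by restricting the admissible plans. The restriction sacrifices weak continuity (see Section V).

Later metrics use test functions [4] or dynamic formulations [5], [6], and the metric theory of static formulations has remained unclear [7]. The closest result that we know is due to Craig, García Trillos and Nikolić [8]. They show that a vector-valued analogue of $\mathcal T^{1/2}$ is not a metric, but is bi-Hölder equivalent to one on bounded domains. We ask whether $\mathcal T^{1/2}$ is a metric up to a constant factor, or at least up to a modulus of continuity.

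For compactly supported marginals on $\mathbb R$ of anisotropy at most $r$, our main results are that (1) $\mathcal T^{1/2}$ is equivalent to a metric exactly when $r<1/\sqrt2$, with optimal distortion of order $(1-2r^2)^{-1/2}$ for each fixed $n\geq2$, (2) at the threshold the equivalence degrades to a Hölder bound with optimal exponent $2/3$, and above it there is no modulus of continuity, and (3) under the weaker assumption that the condition number is at most $\kappa$, equivalence to a metric holds exactly when $\kappa<3+2\sqrt2$.

The number $1/\sqrt2$ is Busch's threshold for the joint measurability of two noisy spin observables [9], see also [10]. His pair of observables is the starting point of our example. We also use the positivity of Jordan products of well-conditioned matrices, due to Strang [11], and the ideas of forming joint measurements from Jordan products [12] and from sums of squares [13]. The work on measurements concerns the existence of a coupling. Here we need a coupling of nearly least cost between marginals whose masses do not match locally, and this is what produces the exponents.

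## II. Preliminaries on Matrix-valued Transport

Fix $n\ge2$ and $\lambda>0$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $A\circ B:=(AB+BA)/2$.

### A. Transportation cost

Let $\mathcal F$ be the set of compactly supported measures $\boldsymbol\mu$ on $\mathbb R$ that take Hermitian positive semi-definite $n\times n$ values and satisfy $\operatorname{tr}\boldsymbol\mu(\mathbb R)=1$. A *plan* between $\boldsymbol\mu_0,\boldsymbol\mu_1\in\mathcal F$ is a random quadruple $(x,y,P,Q)$, where $x,y\in\mathbb R$ and $P,Q\ge0$ have unit trace, such that
$$
\mathbb E[P\,1_{x\in\,\cdot}]=\boldsymbol\mu_0,\qquad \mathbb E[Q\,1_{y\in\,\cdot}]=\boldsymbol\mu_1 .
$$
The optimal cost is
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1):=\inf\ \mathbb E\big[\,|x-y|^2+\lambda\|P-Q\|_{\rm F}^2\,\big].\tag{1}
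$$

This is the quantity $\mathcal T_{2,\lambda}$ of [3]. A plan on the tensor product, as used there, gives a quadruple in which $P,Q$ are its normalized partial traces. Conversely, a quadruple gives the plan $\mathbb E[P\otimes Q\,1_{(x,y)\in\,\cdot}]$, whose cost is no larger by Jensen's inequality. Since plans can be mixed, $\mathcal T$ is jointly convex.

### B. A reference metric

For finite positive scalar measures $\alpha,\beta$ on $\mathbb R$, let
$$
\mathsf G(\alpha,\beta)^2:=\lambda\min_\pi\int\Big(s_0^2+s_1^2-2s_0s_1e^{-|x-y|^2/(2\lambda)}\Big)\,d\pi .\tag{2}
$$
Here $\pi$ ranges over finite positive measures in the variables $x,y\in\mathbb R$ and $s_0,s_1\ge0$, such that $s_0^2\pi$ has $x$-marginal $\alpha$ and $s_1^2\pi$ has $y$-marginal $\beta$. This is the Gaussian Hellinger–Kantorovich distance at length scale $\sqrt\lambda$. By Liero, Mielke and Savaré [14, Section 7.8], the minimum is attained and $\mathsf G$ is a metric that induces weak convergence.

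Choose a Frobenius-orthonormal basis $H_1,\dots,H_{n^2-1}$ of the traceless Hermitian matrices, and let $\mu^{(j)}:=\operatorname{tr}((I+\frac12H_j)\boldsymbol\mu)$. With $W_2$ the scalar Wasserstein distance, define
$$
D(\boldsymbol\mu_0,\boldsymbol\mu_1)^2:=W_2(\operatorname{tr}\boldsymbol\mu_0,\operatorname{tr}\boldsymbol\mu_1)^2+\sum_j\mathsf G(\mu_0^{(j)},\mu_1^{(j)})^2 .
$$

**Proposition 1.** *$D$ is a metric on $\mathcal F$. It metrizes weak convergence among measures supported in a fixed compact interval, and $D^2\le2n^2\,\mathcal T$.*

*Proof.* The measures $\operatorname{tr}\boldsymbol\mu$ and $\mu^{(j)}$ are linear coordinates for $\boldsymbol\mu$, which gives the first two claims. Given a plan, take $s_0^2=1+\frac12\operatorname{tr}H_jP$ and $s_1^2=1+\frac12\operatorname{tr}H_jQ$. Both lie in $[\frac12,\frac32]$. Then $\lambda$ times the integrand of (2) is at most
$$
\lambda(s_0-s_1)^2+s_0s_1|x-y|^2\le\tfrac\lambda8\big(\operatorname{tr}H_j(P-Q)\big)^2+\tfrac32|x-y|^2 .
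$$
Take expectations, sum over $j$, and add $W_2^2\le\mathbb E|x-y|^2$. ∎

## III. Joint Densities for Well-conditioned Marginals

### A. Anisotropy

Every $\boldsymbol\mu\in\mathcal F$ can be written as
$$
\boldsymbol\mu(dx)=\tfrac1n\big(I+a_{\boldsymbol\mu}(x)\big)\operatorname{tr}\boldsymbol\mu(dx),
$$
where $a_{\boldsymbol\mu}(x)$ is Hermitian and traceless.

**Definition 2.** For $0\le r\le1$, let $\mathcal F_r$ consist of those $\boldsymbol\mu\in\mathcal F$ that have *anisotropy* at most $r$, meaning that $\|a_{\boldsymbol\mu}\|\le r$ almost everywhere. For $\kappa\ge1$, let $\mathcal K_\kappa$ consist of those for which $I+a_{\boldsymbol\mu}$ has condition number at most $\kappa$ almost everywhere.

If $r<1$ and $\kappa=(1+r)/(1-r)$, then $\mathcal F_r\subseteq\mathcal K_\kappa$. For $n=2$ the two classes coincide, and $\|a_{\boldsymbol\mu}\|$ is the degree of polarization. The value $r=1/\sqrt2$ corresponds to
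$$
\kappa_*:=3+2\sqrt2 .
$$

### B. Joint densities without rotation

An example with singular matrices in [3] shows that two marginals of equal total mass need not have a positive semi-definite $n\times n$ joint density. We first determine how well conditioned such an example can be.

For Hermitian $a,b$,
$$
(I+a)\circ(I+b)=\tfrac12(I+a+b)^2+\tfrac12(I-a^2-b^2).
$$
A positive definite matrix of condition number at most $\kappa_*$ is a multiple of some $I+a$ with $\|a\|\le1/\sqrt2$. Hence the Jordan product of two such matrices is positive semi-definite, which is a case of [11].

For $\rho>0$, the inverse of the Lyapunov operator $Z\mapsto\rho\circ Z$ is
$$
\mathcal R_\rho(Z)=2\int_0^\infty e^{-s\rho}Ze^{-s\rho}\,ds .
$$
It preserves positive semi-definiteness, and $\operatorname{tr}\mathcal R_\rho(Z)=\operatorname{tr}(\rho^{-1}Z)$.

**Proposition 3.** *If $\boldsymbol\mu_0,\boldsymbol\mu_1\in\mathcal K_{\kappa_*}$ and $\boldsymbol\mu_0(\mathbb R)=\boldsymbol\mu_1(\mathbb R)$, then they are the marginals of a positive semi-definite $n\times n$ measure on $\mathbb R^2$. The number $\kappa_*$ cannot be increased for any $n\ge2$.*

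*Proof.* With $\rho$ the common total mass, take $\mathcal R_\rho(\boldsymbol\mu_0(dx)\circ\boldsymbol\mu_1(dy))$. It is positive semi-definite, and integrating out either variable leaves the other marginal. Sharpness is shown in Section V. ∎

### C. Joint densities with an adjustable mean

To move prescribed matrix-valued mass between two regions, we need a joint density with a free parameter. Let $a(u)$ and $b(v)$ be bounded traceless Hermitian functions on two bounded intervals. Denote their means by $\bar a,\bar b$, and set $\tilde a=a-\bar a$ and $\tilde b=b-\bar b$. For traceless Hermitian $U,V$, define
$$
\begin{aligned}
A_U(u)&:=I+U+\tilde a+(U-\bar a)\circ\tilde a,\\
B_V(v)&:=I+V+\tilde b+(V-\bar b)\circ\tilde b,\\
\Gamma_{U,V}(u,v)&:=A_U+B_V+\tilde a\circ\tilde b-I .
\end{aligned}\tag{3}
$$
The functions $A_U$ and $B_V$ are affine in their parameters, and
$$
A_{\bar a}=I+a,\qquad B_{\bar b}=I+b.\tag{4}
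$$

**Proposition 4.** *The mean of $\Gamma_{U,V}-V$ over $v$ is $A_U$, and the mean of $\Gamma_{U,V}-U$ over $u$ is $B_V$. Moreover,*
$$
\Gamma_{U,U}-U=R+\tfrac12(I-a^2-b^2)+\tfrac12(\bar a^2+\bar b^2-U^2),\tag{5}
$$
*where $R:=\frac12(I+U+\tilde a+\tilde b)^2$ satisfies $R\ge0$ and $\operatorname{tr}R\ge n/2$.*

*Proof.* The means of $A_U$ and $B_V$ are $I+U$ and $I+V$, while $\tilde a\circ\tilde b$ has mean zero in each variable. This gives the first claim. For (5), expand the square and use $\frac12(\bar a^2-a^2)=-\frac12\tilde a^2-\bar a\circ\tilde a$, together with the same identity for $b$. The trace bound holds because $U+\tilde a+\tilde b$ is traceless. ∎

The parameter $U$ changes the mean to first order, whereas the loss of positivity in (5) is of second order. Thus a margin $I-a^2-b^2\ge\varepsilon I$ accommodates any $U$ of norm at most $\sqrt\varepsilon$.

## IV. On the Metric Properties of the Transportation Cost

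Throughout, $\varepsilon:=1-2r^2$. The comparison between $\mathcal T$ and $D$ on $\mathcal F_r$ is described by
$$
\Phi_r(\delta):=\delta^2+\begin{cases}\min\{\delta^2/\varepsilon,\ \lambda^{1/3}\delta^{4/3}\},&\varepsilon>0,\\[3pt] \lambda^{1/3}\delta^{4/3}+\lambda\varepsilon^2,&\varepsilon\le0.\end{cases}
$$
The following is our main result. Its second part does not refer to $D$, and therefore constrains every possible choice of reference metric.

**Proposition 5.** *Let $n\ge2$, $\lambda>0$ and $0\le r\le1$.*

*(a) For all $\boldsymbol\mu_0,\boldsymbol\mu_1\in\mathcal F_r$,*
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1)\le C\,\Phi_r\big(D(\boldsymbol\mu_0,\boldsymbol\mu_1)\big).
$$

*(b) For every $\delta>0$ there are $\boldsymbol\mu_0,\boldsymbol\omega,\boldsymbol\mu_1\in\mathcal F_r$, with bounded densities, such that*
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\omega)\le\delta^2,\qquad\mathcal T(\boldsymbol\omega,\boldsymbol\mu_1)\le\delta^2,\qquad\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1)\ge c\,\Phi_r(\delta).
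$$

Part (a) is proved in Section IV-B and part (b) in Section V.

The *distortion* of $\mathcal T^{1/2}$ on a class is the infimum of those $K$ for which some metric $d$ satisfies $d\le\mathcal T^{1/2}\le Kd$ on that class. Any such $K$ gives the *relaxed triangle inequality*
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1)^{1/2}\le K\big(\mathcal T(\boldsymbol\mu_0,\boldsymbol\omega)^{1/2}+\mathcal T(\boldsymbol\omega,\boldsymbol\mu_1)^{1/2}\big).\tag{6}
$$

**Proposition 6.** *The following hold on $\mathcal F_r$.*

1. *If $r<1/\sqrt2$, then the distortion and the best constant in (6) both lie between $c\,\varepsilon^{-1/2}$ and $C\varepsilon^{-1/2}$.*
2. *If $r=1/\sqrt2$, then (6) fails for every $K$, while $\mathcal T\le C(D^2+\lambda^{1/3}D^{4/3})$. No metric $d\le\mathcal T^{1/2}$ satisfies $\mathcal T=o(d^{4/3})$ uniformly as $d\to0$.*
3. *If $r>1/\sqrt2$, then for every metric $d\le\mathcal T^{1/2}$ there are pairs with $d$ arbitrarily small and $\mathcal T\ge c\lambda\varepsilon^2$.*

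*Proof.* The upper bounds follow from Propositions 1 and 5(a). For the lower bounds, let $\delta\to0$ in Proposition 5(b), and note that $d(\boldsymbol\mu_0,\boldsymbol\mu_1)\le2\delta$ for every metric $d\le\mathcal T^{1/2}$. ∎

### A. A scalar coupling

Let $X,Y:(0,1)\to\mathbb R$ be the left-continuous quantile functions of $\operatorname{tr}\boldsymbol\mu_0$ and $\operatorname{tr}\boldsymbol\mu_1$, and put
$$
a(u):=a_{\boldsymbol\mu_0}(X(u)),\qquad b(v):=a_{\boldsymbol\mu_1}(Y(v)).
$$
Then $\boldsymbol\mu_0$ is the image of $\frac1n(I+a)\,du$ under $X$, and $\boldsymbol\mu_1$ is the image of $\frac1n(I+b)\,dv$ under $Y$. Writing $D=D(\boldsymbol\mu_0,\boldsymbol\mu_1)$, we have $\|X-Y\|_{L^2}\le D$.

We divide $(0,1)$ into intervals and exchange mass only between neighbors. The mismatch on each interval then splits into a part carried by the exchanges and a part that is removed by rotation.

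**Proposition 7.** *Let $\boldsymbol\mu_0\ne\boldsymbol\mu_1$ belong to $\mathcal F$, and let $0<t\le1$. There are a partition of $(0,1)$ into consecutive intervals $J_1,\dots,J_N$ of lengths $L_k$, numbers $\ell_k$, and traceless Hermitian matrices $F_k$, with*
$$
0<\ell_k\le\tfrac1{200}\min(L_k,L_{k+1}),\qquad\|F_k\|^2\le t\qquad(0<k<N)
$$
*and $\ell_k=0$, $F_k=0$ for $k\in\{0,N\}$, such that the following hold.*

*(i) Let $\bar a_k,\bar b_k$ be the means of $a,b$ on $J_k$, and let $f_k:=\ell_kF_k-\ell_{k-1}F_{k-1}$. The matrices $S_k$ defined by $L_k(\bar a_k-\bar b_k)=2f_k+L_kS_k$ satisfy*
$$
\lambda\sum_kL_k\|S_k\|^2\le CD^2 .
$$

*(ii) Let $m$ spread mass $\ell_k$ uniformly on each of $J_k\times J_{k+1}$ and $J_{k+1}\times J_k$, and mass $w_k:=L_k-\ell_k-\ell_{k-1}$ uniformly on $J_k\times J_k$. Then*
$$
\int|X(u)-Y(v)|^2\,dm\le CD^2/t .
$$

The proof is given in the appendix.

Both marginals of $m$ are Lebesgue measure. We call a pair of Hermitian functions $M_0,M_1$ on the support of $m$ *consistent* if
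$$
\operatorname{tr}M_0=\operatorname{tr}M_1,\qquad\mathbb E_m[M_0\mid u]=I+a(u),\qquad\mathbb E_m[M_1\mid v]=I+b(v).
$$
A consistent pair with $M_0,M_1\ge0$ gives a plan. Draw $(u,v)$ from $\frac1n\operatorname{tr}(M_0)\,m$, and take $x=X(u)$, $y=Y(v)$, $P=M_0/\operatorname{tr}M_0$ and $Q=M_1/\operatorname{tr}M_1$. Therefore
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1)\le\frac1n\int\Big(|X(u)-Y(v)|^2\operatorname{tr}M_0+\lambda\frac{\|M_0-M_1\|_{\rm F}^2}{\operatorname{tr}M_0}\Big)dm.\tag{7}
$$

### B. Construction of the plan

*Proof of Proposition 5(a).* We may assume $D>0$. We show that, for every $t\in(0,1]$,
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\mu_1)\le C\big(D^2/t+\lambda\theta^2\big),\qquad\theta:=\max(t-\varepsilon,0).\tag{8}
$$
The claim follows by taking $t=\min\{1,(D^2/\lambda)^{1/3}\}$ and, when $\varepsilon>0$, also $t=\varepsilon$.

If $r>4/5$, then $\theta>1/4$. In that case (8) follows from the plan $\big(X(u),Y(u),\frac{I+a(u)}n,\frac{I+b(u)}n\big)$ with $u$ uniform, whose cost is at most $D^2+2\lambda$. So assume $r\le4/5$, and apply Proposition 7.

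*A consistent pair.* On each rectangle $J_k\times J_l$ in the support of $m$, use (3) for the restrictions of $a$ to $J_k$ and of $b$ to $J_l$, and set
$$
M_0=\Gamma_{U,V}-V,\qquad M_1=\Gamma_{U,V}-U .
$$
The parameters are $U=V=F_k$ on $J_k\times J_{k+1}$, and $U=V=-F_k$ on $J_{k+1}\times J_k$. On $J_k\times J_k$ they are
$$
U_k=\frac{L_k\bar a_k-f_k}{w_k},\qquad V_k=\frac{L_k\bar b_k+f_k}{w_k}.
$$
Under $m$, the conditional mean of $U$ given $u\in J_k$ is $\bar a_k$, and that of $V$ given $v\in J_k$ is $\bar b_k$. By Proposition 4 and (4), the pair is consistent. It is also bounded in norm by $C$.

*The loss of positivity.* On the off-diagonal rectangles, (5) and $\|F_k\|^2\le t$ give
$$
M_0=M_1\ge R-\tfrac\theta2I.\tag{9}
$$
On $J_k\times J_k$, put
$$
W=\frac{U_k+V_k}2=\frac{L_k}{w_k}\cdot\frac{\bar a_k+\bar b_k}2 .
$$
Since $w_k\ge0.99L_k$ and $(\bar a_k+\bar b_k)^2\le2(\bar a_k^2+\bar b_k^2)$, we have $W^2\le\bar a_k^2+\bar b_k^2$. So (5) gives $\Gamma_{W,W}-W\ge R-\frac\theta2I$.

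Next, $U_k-V_k=L_kS_k/w_k$ and $\|\tilde a\|,\|\tilde b\|\le8/5$. Hence each $M_i$ differs from $\Gamma_{W,W}-W$ by at most $3\|S_k\|$ in norm. On $J_k\times J_k$ we therefore have
$$
M_i\ge R-\big(\tfrac\theta2+3\|S_k\|\big)I,\qquad\|M_0-M_1\|\le2\|S_k\|.\tag{10}
$$

*First correction.* From the definitions,
$$
\|U_k-\bar a_k\|\le\frac{(\ell_k+\ell_{k-1})(r+1)}{w_k}\le\frac1{50}.
$$
Thus $A_{U_k}$ is within $1/10$ of $I+a\ge I/5$, so $A_{U_k}\ge I/10$. Likewise $B_{V_k}\ge I/10$. On $J_k\times J_k$ consider
$$
\Pi_0=\tfrac1n\operatorname{tr}(B_{V_k})\,A_{U_k},\qquad\Pi_1=\tfrac1n\operatorname{tr}(A_{U_k})\,B_{V_k}.
$$
These matrices have equal traces and are at least $I/100$. The mean of $\Pi_0$ over $v$ is $A_{U_k}$, and the mean of $\Pi_1$ over $u$ is $B_{V_k}$. Consistency is therefore preserved if, on this square, we replace $M_i$ by
$$
M_i'=(1-\gamma_k)M_i+\gamma_k\Pi_i,\qquad\gamma_k=\min(1,600\|S_k\|).
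$$
By (10),
$$
M_i'\ge(1-\gamma_k)R+\tfrac{\gamma_k}{200}I-\tfrac\theta2I,\qquad\|M_0'-M_1'\|\le C\|S_k\|.
$$
On the off-diagonal rectangles, let $M_i'=M_i$. In view of (9), we now have $M_i'\ge R'-\frac\theta2I$ everywhere, for some $R'\ge0$ with $\operatorname{tr}R'\ge n/200$.

*Second correction.* The pair $(I+a(u),I+b(v))$ is also consistent. With $\gamma=\min(1,5\theta)$, set
$$
M_0''=(1-\gamma)M_0'+\gamma(I+a),\qquad M_1''=(1-\gamma)M_1'+\gamma(I+b).
$$
Then $M_i''\ge(1-\gamma)R'+\frac\gamma{10}I$. Hence this pair is consistent and positive semi-definite, with $n/200\le\operatorname{tr}M_i''\le C$. The norm of $M_0''-M_1''$ is at most $C(\theta+\|S_k\|)$ on $J_k\times J_k$, and at most $C\theta$ on the other rectangles. Now (7) and Proposition 7 give (8). ∎

### C. Marginals of bounded condition number

For $n\ge3$ and $\kappa>1$, the class $\mathcal K_\kappa$ is larger than the corresponding $\mathcal F_r$. The threshold is nevertheless the same.

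**Proposition 8.** *For every $n\ge2$, the distortion of $\mathcal T^{1/2}$ on $\mathcal K_\kappa$ is finite if and only if $\kappa<\kappa_*$. In that case $\mathcal T\le C(\kappa_*-\kappa)^{-2}D^2$ on $\mathcal K_\kappa$.*

*Proof.* Necessity follows from Proposition 6, since $\mathcal F_{1/\sqrt2}\subseteq\mathcal K_{\kappa_*}$.

For $\kappa<\kappa_*$, apply Proposition 7 with $\sqrt t=(\kappa_*-\kappa)/5$. Put $M_0=M_1=\sqrt t\,I+F_k$ on $J_k\times J_{k+1}$, and $M_0=M_1=\sqrt t\,I-F_k$ on $J_{k+1}\times J_k$. These matrices are positive semi-definite and incur no rotation cost. For consistency, on $J_k\times J_k$ the mean of $M_0$ over $v$ must be $A(u)$ and the mean of $M_1$ over $u$ must be $B(v)$, where
$$
\begin{aligned}
w_kA&=L_k(I+a)-(L_k-w_k)\sqrt t\,I-f_k,\\
w_kB&=L_k(I+b)-(L_k-w_k)\sqrt t\,I+f_k .
\end{aligned}
$$

The matrix $w_kA/L_k$ is within $(\kappa_*-\kappa)/250$ of $I+a$, whose least eigenvalue is at least $1/\kappa_*$. Since $\kappa_*(1+\kappa_*)<250$, the condition number of $A$ is at most $\kappa_*$. Also $I/10\le A\le CI$. The same holds for $B$, and $\operatorname{tr}A=\operatorname{tr}B$ is constant on the square.

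Let $\rho$ be the mean of $A$. The mean of $B$ is $\rho-S'$, where $S'=L_kS_k/w_k$ is traceless. Hence
$$
M_0=\mathcal R_\rho\big(A\circ(B+S')\big),\qquad M_1=M_0-S'
$$
have equal traces and the required means. Both are within $C\|S_k\|$ of $\mathcal R_\rho(A\circ B)$. By Section III-B, the latter matrix is positive semi-definite, with trace at least $\operatorname{tr}(AB)/\|\rho\|\ge c$.

As in the first correction above, mix $(M_0,M_1)$ with $(A,B)$, giving the latter weight $\min(1,C\|S_k\|)$ for a large enough $C$. The resulting matrices are positive semi-definite, have trace between $c$ and $C$, and differ by at most $C\|S_k\|$. Then (7) and Proposition 7 give $\mathcal T\le CD^2/t$. ∎

## V. Example

We now construct the densities that prove Proposition 5(b). They oscillate rapidly in two anticommuting directions, and one of them has a small, slowly varying component in a third. Near the threshold, matching the oscillations uses almost all the positivity available to a plan. Little is left to carry the third component, so mass must either travel far or be rotated.

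Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, padded with zeros to size $n\times n$. Take $r\le4/5$, a length $L>0$, an integer $N\ge1$, and $0\le\tau\le\min(r,1/10)$. Put
$$
q=\sqrt{r^2-\tau^2},\qquad\chi(x)=(-1)^{\lfloor2Nx/L\rfloor},\qquad\varphi(x)=\cos(\pi x/L).
$$
On $[0,L]$ consider the densities
$$
\boldsymbol\mu_0=\frac{I+q\chi\sigma_1+\tau\varphi\sigma_3}{nL},\qquad\boldsymbol\omega=\frac I{nL},\qquad\boldsymbol\mu_1=\frac{I+q\chi\sigma_2}{nL}.\tag{11}
$$
They belong to $\mathcal F_r$, and each has total mass $I/n$.

*Transport to $\boldsymbol\omega$.* Suppose that $|g|\le1$ and $\int_0^Lg=0$. In an eigenbasis of $\sigma_i$, the density $(I+g\sigma_i)/(nL)$ is diagonal, with entries $(1+sg)/(nL)$ for $s\in\{0,\pm1\}$. The map $x\mapsto x+s\int_0^xg$ makes such an entry uniform. Moving each entry separately involves no rotation and costs at most $\sup_x|\int_0^xg|^2$.

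Now $\boldsymbol\mu_0$ is the mixture, with weights $4/5$ and $1/5$, of the two densities of this form with $g=\frac54q\chi$ and $g=5\tau\varphi$. By convexity,
$$
\mathcal T(\boldsymbol\mu_0,\boldsymbol\omega)\le\Big(\frac L{2N}\Big)^2+\frac5{\pi^2}\tau^2L^2,\qquad\mathcal T(\boldsymbol\omega,\boldsymbol\mu_1)\le\Big(\frac L{2N}\Big)^2.\tag{12}
$$

*Direct transport.* Let $(x,y,P,Q)$ be any plan between $\boldsymbol\mu_0$ and $\boldsymbol\mu_1$. Its cost is $d^2+\lambda\Delta^2$, where $d^2=\mathbb E|x-y|^2$ and $\Delta^2=\mathbb E\|P-Q\|_{\rm F}^2$. Write $P_i=\operatorname{tr}\sigma_iP$ and $Q_i=\operatorname{tr}\sigma_iQ$, and let $P_0\le1$ be the trace of the leading $2\times2$ block of $P$. Positivity of that block gives $P_1^2+P_2^2+P_3^2\le P_0^2$.

With $\psi=12\tau(\varphi(x)-\varphi(y))$, the Cauchy–Schwarz inequality yields
$$
\chi(x)P_1+\chi(y)P_2+\psi P_3\le P_0\sqrt{2+\psi^2}\le\sqrt2\,P_0+\tfrac12\psi^2.\tag{13}
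$$
The marginal constraints give
$$
\mathbb EP_0=\tfrac2n,\quad\mathbb E\chi(x)P_1=\mathbb E\chi(y)Q_2=\tfrac{2q}n,\quad\mathbb E\varphi(x)P_3=\tfrac\tau n,\quad\mathbb E\varphi(y)Q_3=0 .
$$
Also $\mathbb E|P_i-Q_i|\le\sqrt2\,\Delta$ for $i=2,3$, and $|\psi|\le12\pi\tau|x-y|/L$. Taking expectations in (13), we find
$$
4q-2\sqrt2+12\tau^2\le C\big(\Delta+\tau^2d^2/L^2\big).
$$
Since $2q^2=1-\varepsilon-2\tau^2$, this reads
$$
12\tau^2-\frac{8(\varepsilon+2\tau^2)}{4q+2\sqrt2}\le C\Big(\Delta+\frac{\tau^2d^2}{L^2}\Big).\tag{14}
$$
The inequality holds for every $N$.

*Proof of Proposition 5(b).* We may assume $r\le4/5$, since for larger $r$ we have $\mathcal F_{4/5}\subseteq\mathcal F_r$ and $\Phi_r\le C\Phi_{4/5}$. With $t=\max\{\varepsilon,(\delta^2/\lambda)^{1/3}\}$,
$$
\Phi_r(\delta)=\delta^2+\delta^2/t+\lambda\min(\varepsilon,0)^2 .
$$
It suffices to give a triple for each of the three terms.

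For the first term, take $\boldsymbol\mu_0=\boldsymbol\omega$ and let $\boldsymbol\mu_1$ be its translate by $\delta$. This also covers the second term when $t>1/100$.

When $t\le1/100$, we have $r^2\ge0.495$, and we may use (11) with $\tau=\sqrt t$ and $L=\delta/\tau$. For large $N$, both costs in (12) are at most $\delta^2$. Since $\varepsilon\le\tau^2$, the left side of (14) is at least $(12-6\sqrt2)t>3t$. Thus every plan has $\Delta\ge ct$ or $d^2\ge c\delta^2/t$. As $\lambda t^2\ge\delta^2/t$, its cost is at least $c\delta^2/t$ in either case.

For the third term, let $\varepsilon<0$ and use (11) with $\tau=0$, $L=1$ and $N$ large. The left side of (14) is at least $|\varepsilon|$. Hence every plan has $\Delta\ge c|\varepsilon|$, and its cost is at least $c\lambda\varepsilon^2$. ∎

In the last case no plan has $P=Q$. Since $r$ may be arbitrarily close to $1/\sqrt2$, this proves the sharpness claim in Proposition 3.

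In the same case, $\boldsymbol\mu_0$ and $\boldsymbol\mu_1$ both converge weakly to $\boldsymbol\omega$ as $N\to\infty$, while the cost between them stays bounded below. By Propositions 1 and 5(a), this cannot happen on a compact interval when $r\le1/\sqrt2$.

The restricted metric of [3] forces $P$ and $Q$ to equal the normalized marginal densities. For $\tau=0$ it therefore keeps $\boldsymbol\mu_0$ at distance at least $\sqrt{2\lambda}\,r/n$ from $\boldsymbol\omega$ for every $N$, so it is not weakly continuous on $\mathcal F_r$ for any $r>0$.

## VI. Conclusions

Below anisotropy $1/\sqrt2$, the convex problem of [3] yields a weakly continuous metric up to a constant factor, with no restriction on the plans and uniformly in $\lambda$. The threshold, the growth of the factor, the Hölder exponent at the threshold and the order of the jump above it are all optimal. In particular, the bi-Hölder equivalence known for vector-valued measures [8] does not extend to $\mathcal T$ on all matrix-valued measures.

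These results also bear on the interpolation scheme of [3], which minimizes a sum of costs along a chain. For a chain of $N$ steps whose end points lie in $\mathcal F_r$ with $r<1/\sqrt2$, Propositions 1 and 5(a) show that $N$ times this sum is at least $c(1-2r^2)$ times the direct cost. Above the threshold, a single intermediate density can make the sum an arbitrarily small fraction of the direct cost.

We have not determined how the constants depend on $n$, and the proof of the upper bound uses the ordering of the line. On $\mathcal K_\kappa$ with $n\ge3$ the threshold is exact, but the distortion is only located between the orders $(\kappa_*-\kappa)^{-1/2}$ and $(\kappa_*-\kappa)^{-1}$.

## VII. Appendix: Proof of Proposition 7

We first write $a-b$ as the derivative of a flux plus a term that is small in $L^2$. We then cut $(0,1)$ at points where the flux is small.

**Step 1: balancing the scalar measures.** Fix $j$, let $\alpha=\mu_0^{(j)}$ and $\beta=\mu_1^{(j)}$, and let $\pi$ be optimal in (2). The integrand $\Psi$ of (2) satisfies
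$$
\Psi\ge(s_0-s_1)^2+\tfrac12s_0s_1\min(1,|x-y|^2/\lambda).
$$
Let $h=\min(s_0^2,s_1^2)$ when $|x-y|^2\le\lambda$, and $h=0$ otherwise. In both cases, with $0/0=0$,
$$
\frac{h|x-y|^2}\lambda+\frac{(s_0^2-h)^2}{s_0^2}+\frac{(s_1^2-h)^2}{s_1^2}\le C\Psi .
$$
The $x$- and $y$-marginals of $h\pi$ have the form $g_0\alpha$ and $g_1\beta$, with $0\le g_i\le1$, and they have equal mass. Here $g_0$ is the conditional mean of $h/s_0^2$ given $x$ under $s_0^2\pi$, and similarly for $g_1$. Jensen's inequality gives
$$
W_2(g_0\alpha,g_1\beta)^2+\lambda\int(1-g_0)^2d\alpha+\lambda\int(1-g_1)^2d\beta\le CD^2.\tag{15}
$$

On $(0,1)$ define
$$
p_0=1+\frac{\operatorname{tr}H_ja}{2n},\quad p_1=1+\frac{\operatorname{tr}H_jb}{2n},\quad\hat p_0=p_0\,g_0(X),\quad\hat p_1=p_1\,g_1(Y).
$$
All four functions take values in $[0,\frac32]$. The image of $p_0\,du$ under $X$ is $\alpha$, and that of $\hat p_0\,du$ is $g_0\alpha$. The corresponding statements hold for $Y$ and $\beta$. By (15),
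$$
\lambda\int_0^1\big((p_0-\hat p_0)^2+(p_1-\hat p_1)^2\big)du\le CD^2.\tag{16}
$$
Let $\nu_i$ be the image of $\hat p_i\,du$ under $X$, for $i=0,1$. Then $\nu_0=g_0\alpha$ and $W_2(\nu_1,g_1\beta)^2\le\frac32\|X-Y\|_{L^2}^2$. Hence $W_2(\nu_0,\nu_1)\le CD$.

**Step 2: the flux.** Put $e_j(u)=\int_0^u(\hat p_0-\hat p_1)$, so that $e_j(0)=e_j(1)=0$. Let $\Lambda(u)$ be the interval with end points $\int_0^u\hat p_0$ and $\int_0^u\hat p_1$.

Let $\xi$ be the finite measure on $(0,1)$ with $\xi([u,v))=X(v)-X(u)$. It is the restriction to $(0,1)$ of the image of Lebesgue measure under the distribution function $u(x)$ of $\operatorname{tr}\boldsymbol\mu_0$.

The distribution functions of $\nu_0$ and $\nu_1$ at $x$ are the end points of $\Lambda(u(x))$. So, for almost every level $s$, their quantiles differ by $\xi\{u:s\in\Lambda(u)\}$ in absolute value. Squaring and integrating over $s$ gives
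$$
W_2(\nu_0,\nu_1)^2=\iint|\Lambda(u)\cap\Lambda(v)|\,d\xi(u)\,d\xi(v).
$$
The end points of $\Lambda$ are $\frac32$-Lipschitz, and $|\Lambda(u)|=|e_j(u)|$. Therefore
$$
\iint\big(|e_j(u)|-3|u-v|\big)_+\,d\xi(u)\,d\xi(v)\le CD^2.\tag{17}
$$

Now let $j$ vary, and define
$$
E:=2n\sum_je_jH_j,\qquad S:=a-b-E'.
$$
By (16), $\lambda\int_0^1\|S\|^2\le CD^2$. Also $\|E\|\le2n^2\max_j|e_j|$. Set $e(u)=\|E(u)\|+\zeta$ with $\zeta>0$, and for $\Omega\subseteq(0,1)$ let
$$
\mathcal E(\Omega):=\iint_{\Omega\times\Omega}\big(e(u)-6n^2|u-v|\big)_+\,d\xi(u)\,d\xi(v).
$$
Since $\xi$ is finite and $D>0$, (17) allows us to fix $\zeta$ so small that $\mathcal E((0,1))\le CD^2$. The sum of $\mathcal E$ over any family of disjoint sets is then at most $CD^2$.

Put $\eta=\sqrt t/100$. For every interval $\Omega\subseteq(0,1)$,
$$
e\ge\tfrac12\eta|\Omega|\ \text{ on }\Omega\quad\Longrightarrow\quad|\Omega|\,\xi(\Omega)^2\le C\eta^{-2}\mathcal E(\Omega).\tag{18}
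$$
To see this, split $\Omega$ into $\lceil24n^2/\eta\rceil$ equal intervals. When $u$ and $v$ lie in the same piece, the integrand of $\mathcal E$ is at least $\eta|\Omega|/4$. The Cauchy–Schwarz inequality over the pieces gives (18).

**Step 3: the partition.** We use a greedy selection of Vitali type. Start from $Z=\{0,1\}$, and call $u\in[0,1]$ a *candidate* if $e(u)\le\eta\operatorname{dist}(u,Z)$. The candidates form a compact set. While this set is non-empty, add to $Z$ a candidate at which $e$ is least.

Each new point is at distance at least $\zeta/\eta$ from the earlier ones, so the process stops. Let $0=z_0<\dots<z_N=1$ be the final points, and let $J_k=(z_{k-1},z_k)$. For $0<k<N$, let $\Omega_k$ be the open interval of length $e(z_k)/\eta$ centered at $z_k$. Then:

- **(P1)** $e(u)>\eta\operatorname{dist}(u,Z)$ for all $u$, because no candidate remains.
- **(P2)** $|\Omega_k|\le\min(L_k,L_{k+1})$. Indeed, if another point $z\in Z$ was present before $z_k$, then $e(z_k)\le\eta|z-z_k|$. If $z$ was added later, it was already a candidate when $z_k$ was chosen, so $e(z_k)\le e(z)\le\eta|z-z_k|$.
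- **(P3)** $e\ge\frac12\eta|\Omega_k|$ on $\Omega_k$. Indeed, just before $z_k$ was chosen, each $u\in\Omega_k$ was at distance at least $|\Omega_k|/2$ from $Z$. Either $u$ was a candidate, and $e(u)\ge e(z_k)$, or it was not, and $e(u)>\frac12\eta|\Omega_k|$.

For $0<k<N$, define
$$
\ell_k=\frac{|\Omega_k|}{200}=\frac{e(z_k)}{2\sqrt t},\qquad F_k=\frac{E(z_k)}{2\ell_k}.
$$
The required bounds on $\ell_k$ and $F_k$ follow from (P2) and $\|E\|\le e$. Since $2f_k=E(z_k)-E(z_{k-1})$, the matrix $S_k$ is the mean of $S$ on $J_k$. Jensen's inequality proves (i).

**Step 4: the displacement.** Let $\bar X_k$ be the mean of $X$ on $J_k$, and let $\operatorname{Var}_k=\int_{J_k}(X-\bar X_k)^2$. Divide the left half of $J_k$ into the intervals
$$
\Omega^i=[\,z_{k-1}+2^{-i-1}L_k,\ z_{k-1}+2^{-i}L_k\,),\qquad i\ge1 .
$$
By (P1), the estimate (18) applies to each of them. On $\Omega^i$, the function $X$ differs from its value at the midpoint of $J_k$ by at most $\sum_{l\le i}\xi(\Omega^l)$. Young's inequality for convolution with $(2^{-i/2})_{i\ge0}$ gives
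$$
\sum_i|\Omega^i|\Big(\sum_{l\le i}\xi(\Omega^l)\Big)^2\le C\sum_i|\Omega^i|\,\xi(\Omega^i)^2\le C\eta^{-2}\mathcal E(J_k).
$$
The right half of $J_k$ is treated in the same way. Since the mean minimizes the squared deviation,
$$
\sum_k\operatorname{Var}_k\le CD^2/t.\tag{19}
$$

For $u\in\Omega_k\cap J_k$ and $v\in\Omega_k\cap J_{k+1}$,
$$
|\bar X_k-\bar X_{k+1}|\le|\bar X_k-X(u)|+\xi(\Omega_k)+|X(v)-\bar X_{k+1}| .
$$
Squaring and averaging over such $u$ and $v$, we obtain
$$
\ell_k(\bar X_k-\bar X_{k+1})^2\le C\big(\operatorname{Var}_k+\operatorname{Var}_{k+1}+|\Omega_k|\,\xi(\Omega_k)^2\big).
$$
The $\Omega_k$ are disjoint by (P2), and (18) applies to them by (P3). Hence
$$
\sum_k\ell_k(\bar X_k-\bar X_{k+1})^2\le CD^2/t.\tag{20}
$$

Finally, the definition of $m$ gives
$$
\int|X(u)-X(v)|^2dm=2\sum_k\operatorname{Var}_k+2\sum_k\ell_k(\bar X_k-\bar X_{k+1})^2,
$$
while $\int|X(v)-Y(v)|^2dm\le D^2$. Together with (19) and (20), this proves (ii). ∎
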